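# Matching on the Smallest Separating Subspace: A Min-Cut Theorem for Dimension Reduction in Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of matching grows with the dimension of the matched covariates, and the central subspaces of the outcome and the treatment can both be large. We ask how few linear combinations of the covariates suffice to remove confounding. We assume ignorability and a positive, twice continuously differentiable covariate density on $\mathbb R^p$, and study the subspaces that separate the data into a treatment side and an outcome side. Their smallest dimension $r$ is determined by the noncommutative rank of a space of Hessians of the log-density. Among those of dimension $r$, a canonical one has the best overlap and the smallest variance bound for the mean potential outcome. For an open dense set of laws in each of a family of nonparametric interaction models, no subspace of smaller dimension removes confounding, whether it is separating or not. A spectral algorithm computes the canonical subspace. For fixed $p$, under positivity and Sobolev smoothness, it gives a $\sqrt n$-consistent estimate. Under further overlap and regularity conditions, and with sample splitting, matching on the estimate is $\sqrt n$-consistent whenever $r\le4$. In an explicit example, $r=2$ while sequential sufficient dimension reduction stops at dimension $p/2$.

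**Key words and phrases:** Causal inference; Central subspace; Faithfulness; Matching; Noncommutative rank

## 1 Introduction

Matching estimates a causal effect by comparing treated and control subjects who nearly agree on some function of the covariates (Rosenbaum and Rubin, 1983). The dimension of this function limits the accuracy of the comparison (Abadie and Imbens, 2006). The propensity score is univariate, but it is an unknown nonlinear function. A linear reduction is described by finitely many parameters, so one can hope to learn it at the parametric rate without a parametric model.

Luo and Zhu (2017) proposed to match on the central subspace of each potential outcome, obtained by sufficient dimension reduction (SDR). Their bounds give $\sqrt n$-consistency when these subspaces are known and at most four-dimensional. For larger dimensions, they suggested a sequential procedure that applies SDR to the outcome and the treatment in turn, as de Luna et al. (2011) did for variable selection. This raises a basic question. What is the smallest linear reduction that removes confounding, and how can it be found?

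Answers are available in two special settings. If only subsets of the covariates are allowed and a causal graph is given, the smallest adjustment sets are minimum vertex cuts (Acid and de Campos, 1996), and one of them is the most efficient (Smucler et al., 2022). For jointly Gaussian vectors, the smallest reductions that create conditional independence are described by canonical correlations (van Putten and van Schuppen, 1983).

The closest work in SDR is Luo (2022), who formulated dimension reduction for the interaction between two responses. He introduced locally and globally efficient subspaces, of which the latter need not exist, and estimated them by inverse regression. Luo et al. (2024) search exhaustively over subsets of covariates. The reductions in Huang and Chan (2017) and Choi et al. (2026) retain all the information about the treatment, or about both responses. To our knowledge, there has been no formula for the smallest dimension when the covariates are far from Gaussian and all linear combinations are allowed.

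In this article, we develop a min-cut theory for subspaces. Let $f$ be the covariate density, assumed positive and twice continuously differentiable on $\mathbb R^p$. Under ignorability, we obtain four results.

1. The smallest dimension of a separating subspace, the analogue of a vertex cut, is
$$r=d_T+d_Y-p+\operatorname{ncrk}\big[\operatorname{span}\{Q_Y\nabla^2\log f(x)\,Q_T:x\in\mathbb R^p\}\big].$$
Here $d_T,d_Y$ are the dimensions of the two central subspaces, $Q_T,Q_Y$ project onto their orthogonal complements, and ncrk is the noncommutative rank. A canonical minimizer is optimal among all minimizers, in overlap and in the variance bound for the mean potential outcome (Theorem 2).
2. For generic laws in the interaction models of Section 3, a subspace removes confounding only if it is separating. The exceptional set of laws is the same for all the uncountably many subspaces. For these generic laws, $r$ is therefore the minimum over all linear reductions (Theorem 4).
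3. The canonical subspace can be computed from candidate matrices in $O(p^7)$ operations. For fixed $p$, under smoothness and overlap conditions, it is $\sqrt n$-estimable, and matching on it in an independent sample has error $O_P(n^{-2/\max(r,4)})$ (Theorems 5–7).
4. Sequential SDR can stop at dimension $p/2$, in either order, when $r=2$ (Section 6).

Several ingredients are known. Vanishing mixed derivatives of a log-density characterize conditional independence in given coordinates; see Spantini et al. (2018). The lattice of largest zero blocks of a matrix space, and polynomial-time algorithms for the noncommutative rank, come from algebraic complexity theory (Ivanyos et al., 2017, 2018; Garg et al., 2020; Franks et al., 2023). Our variance comparison follows the argument of Rotnitzky and Smucler (2020). Our contribution is to identify confounder reduction with this algebraic problem, to prove that the identification is generically complete, and to carry it through to estimation.

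Section 2 reviews the background, and Section 3 gives the population theory. Section 4 studies the matching estimator, and Section 5 estimates the subspace. Section 6 works out three cases, and Section 7 discusses limitations.

## 2 A review of literature

### 2.1 Potential outcomes framework

We observe independent copies of $(X,T,Y(T))$, where $X\in\mathbb R^p$, $T\in\{0,1\}$, and $Y(0),Y(1)$ are real potential outcomes. The average causal effect is $ACE=E\{Y(1)\}-E\{Y(0)\}$. As in Luo and Zhu (2017), each mean may use its own reduction. We therefore fix $t$ and write
$$Y=Y(t),\qquad D=I(T=t),\qquad \pi(x)=P(T=1\mid X=x).$$

**Assumption 1.** $Y\perp\!\!\!\perp T\mid X$, and $X$ has a positive, twice continuously differentiable density $f$ on $\mathbb R^p$.

For a subspace $B$, let $P_B$ be the orthogonal projection onto $B$, and let $Q_B=I-P_B$. We call $B$ *balancing* if
$$Y\perp\!\!\!\perp T\mid P_BX.$$
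This is the sense in which a reduction removes confounding throughout the article.

### 2.2 Sufficient dimension reduction

Under Assumption 1, each response $W$ has a central subspace $\mathcal S_W$, such that $W\perp\!\!\!\perp X\mid P_BX$ if and only if $B\supseteq\mathcal S_W$ (Cook, 1998). We write $d_W$ for its dimension and $P_W,Q_W$ for the associated projections.

Both $\mathcal S_T$ and $\mathcal S_Y$ are balancing, but their intersection need not be. Sequential SDR starts from one of them, computes within it the central subspace of the other response, and alternates until nothing changes.

### 2.3 Noncommutative rank

Let $\mathcal M$ be a linear space of real $p\times p$ matrices. A pair of subspaces $(A,C)$ is a *zero block* of $\mathcal M$ if $a'Mc=0$ for all $a\in A$, $c\in C$ and $M\in\mathcal M$. Its size is $\dim A+\dim C$. With $z(\mathcal M)$ denoting the largest size, the noncommutative rank is
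$$\operatorname{ncrk}(\mathcal M)=2p-z(\mathcal M)$$
(Fortin and Reutenauer, 2004). It is at least the rank of every member of $\mathcal M$.

We use the following theorem (Ivanyos et al., 2017; Derksen and Makam, 2018, Lemma 1.8 and Corollary 3.2 of the arXiv version). If $M_1,\dots,M_L$ span $\mathcal M$, then the largest rank of $\sum_lM_l\otimes G_l$ over real $p\times p$ matrices $G_l$ is $p\operatorname{ncrk}(\mathcal M)$. The largest rank is attained outside a proper algebraic set. Hence, if the $G_l$ have independent standard normal entries,
$$\dim\ker\Big(\sum_lM_l\otimes G_l\Big)=p\{z(\mathcal M)-p\}\quad\text{almost surely.}\tag{1}$$

## 3 Matching based on separating subspaces

Let $A$ and $C$ be subspaces with $A\cap C=\{0\}$, and put $B=(A+C)^\perp$. Decompose $X=X_A+X_B+X_C$ along $A\oplus B\oplus C$, so that $X_B=P_BX$. We call $(A,C)$ a *split*, and $B$ a *separating subspace*, if
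$$(T,X_A)\perp\!\!\!\perp(Y,X_C)\mid X_B.\tag{2}$$
The three components play the roles of instruments, confounders and outcome predictors.

Every separating subspace is balancing. The two central subspaces arise from the splits $(\mathcal S_Y^\perp,\{0\})$ and $(\{0\},\mathcal S_T^\perp)$. Note that $(X_B,X_C)$ and $Q_AX$ determine each other, as do $(X_A,X_B)$ and $Q_CX$.

Define $\mathcal H=\operatorname{span}\{\nabla^2\log f(x):x\in\mathbb R^p\}$. The first theorem turns (2) into linear algebra.

**Theorem 1.** *Under Assumption 1, a pair of subspaces $(A,C)$ is a split if and only if $A\perp\mathcal S_Y$, $C\perp\mathcal S_T$, and $(A,C)$ is a zero block of $\mathcal H$.*

*Proof.* Suppose that (2) holds. Then $Y\perp\!\!\!\perp X_A\mid(X_B,X_C)$, so $A^\perp\supseteq\mathcal S_Y$. Similarly, $C^\perp\supseteq\mathcal S_T$. From $X_A\perp\!\!\!\perp X_C\mid X_B$ we obtain
$$f(a+b+c)f(\tilde a+b+\tilde c)=f(a+b+\tilde c)f(\tilde a+b+c)$$
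for almost all $a,\tilde a\in A$, $b\in B$ and $c,\tilde c\in C$. By continuity, this holds everywhere. Taking logarithms and differentiating in $a$ and $c$ gives the zero block.

Conversely, suppose that the three conditions hold. If $0\ne a\in A\cap C$, then $\log f$ is affine on every line parallel to $a$. The integral of $f$ over every such line is infinite, which is impossible. Hence $A\cap C=\{0\}$.

Integrating the mixed derivatives gives $f(a+b+c)=f(a+b)f(b+c)/f(b)$. By ignorability, the joint law of $(X,T,Y)$ is proportional to
$$\frac{f(a+b)}{f(b)}P(T=\cdot\mid X=a+b)\ \times\ f(b+c)P(Y\in dy\mid X=b+c)\ da\,db\,dc.$$
This factorization is (2). ∎

Let $r$ be the smallest dimension of a separating subspace. We call a split *minimum* if its separating subspace has dimension $r$. For a reduction $Z$, write $e(Z)=P(T=t\mid Z)$ and $\sigma^2(Z)=\operatorname{var}(Y\mid Z)$.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\mathcal M=\{Q_YHQ_T:H\in\mathcal H\}$.*

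*(i) $r=d_T+d_Y-p+\operatorname{ncrk}(\mathcal M)$.*

*(ii) There is a unique minimum split $(A_*,C_*)$ such that $A\subseteq A_*$ and $C\supseteq C_*$ for every minimum split $(A,C)$.*

*(iii) Let $B_*=(A_*+C_*)^\perp$ and $Z_*=P_{B_*}X$. Let $Z=P_BX$ for any separating $B$ of dimension $r$. If $E(Y^2)<\infty$, then for every continuous convex $\psi:[0,1]\to[0,\infty]$,*
$$E\psi\{e(Z_*)\}\le E\psi\{e(Z)\},\qquad E[\sigma^2(Z_*)\psi\{e(Z_*)\}]\le E[\sigma^2(Z)\psi\{e(Z)\}].$$

*Proof.* By Theorem 1, $(\bar A,\bar C)$ is a zero block of $\mathcal M$ if and only if $(Q_Y\bar A,Q_T\bar C)$ is a split. Thus the largest zero blocks of $\mathcal M$ are exactly
$$(A\oplus\mathcal S_Y,\ C\oplus\mathcal S_T),\qquad(A,C)\text{ a minimum split}.\tag{3}$$
Their size is $p-r+d_Y+d_T$, which proves (i).

If $(A_1,C_1)$ and $(A_2,C_2)$ are splits, Theorem 1 shows that
$$(A_1+A_2,\ C_1\cap C_2)\quad\text{and}\quad(A_1\cap A_2,\ C_1+C_2)$$
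are splits. The sum of the two sizes is unchanged, so the new splits are minimum whenever the old ones are.

Choose a minimum split $(A_*,C_*)$ with $\dim A_*$ as large as possible. For any minimum split $(A,C)$, the split $(A+A_*,C\cap C_*)$ is minimum. This forces $A\subseteq A_*$, and comparison of sizes then gives $C\cap C_*=C_*$. The inclusions imply uniqueness, which proves (ii).

For (iii), let $(A,C)$ be a split that gives $B$. Since $B_*\subseteq A_*^\perp\subseteq A^\perp$, the vector $Z_*$ is a function of $Q_AX$. Hence (2) gives $T\perp\!\!\!\perp Z_*\mid Z$. In the same way, $B\subseteq C^\perp\subseteq C_*^\perp$ gives $Y\perp\!\!\!\perp Z\mid Z_*$. Consequently,
$$e(Z_*)=E\{e(Z)\mid Z_*\},\qquad\sigma^2(Z_*)=\operatorname{var}(Y\mid Z,Z_*).$$
Jensen's inequality proves the first claim. Together with the law of total variance, it also gives
$$E[\sigma^2(Z_*)\psi\{e(Z_*)\}]\le E[\operatorname{var}(Y\mid Z,Z_*)\psi\{e(Z)\}]\le E[\sigma^2(Z)\psi\{e(Z)\}].\qquad∎$$

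We call $B_*$ the *central confounding subspace*, and write $P_*=P_{B_*}$. The information in $P_*X$ is unchanged by an invertible affine transformation of $X$, because such a transformation maps splits to splits and preserves inclusions.

The nonparametric variance bound for estimating $E(Y)$ by adjustment for $Z$ is
$$\operatorname{var}(Y)+E[\sigma^2(Z)\{1/e(Z)-1\}].$$
By (iii), $B_*$ minimizes this bound among the separating subspaces of dimension $r$.

We next ask whether anything is lost by considering only separating subspaces. Our first answer concerns covariates that have already been reduced to $\mathcal S_T+\mathcal S_Y$, a space that contains every step of sequential SDR.

**Theorem 3.** *Suppose that Assumption 1 holds and $\mathcal S_T+\mathcal S_Y=\mathbb R^p$. Keep $f$ fixed. Then $B$ is separating if and only if it is balancing for every propensity score that depends only on $P_TX$ and every conditional outcome law that depends only on $P_YX$.*

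*Proof.* Such changes can only shrink the central subspaces, so a split remains a split by Theorem 1.

Conversely, taking the treatment and the outcome to be arbitrary indicators gives $P_TX\perp\!\!\!\perp P_YX\mid P_BX$. Put $A=(\mathcal S_Y+B)^\perp$ and $C=(\mathcal S_T+B)^\perp$. Then $A\cap C=\{0\}$ and $Q_CX\perp\!\!\!\perp Q_AX\mid P_BX$.

The projection of $X$ onto $(A+C)^\perp\supseteq B$ is a function of each of $Q_CX$ and $Q_AX$. It is thus conditionally independent of itself, and so is almost surely a function of $P_BX$. Since $X$ has a density, $(A+C)^\perp=B$. Now $X_A\perp\!\!\!\perp X_C\mid X_B$, which gives a zero block of $\mathcal H$ as in the proof of Theorem 1. That theorem shows that $(A,C)$ is a split. ∎

Our second answer concerns a single law and all subspaces of $\mathbb R^p$. Fix subspaces $E_0,\dots,E_{J+1}$ with $E_1+\dots+E_J=\mathbb R^p$, and let $P_j$ project onto $E_j$. The associated *interaction model* consists of the laws with $Y\perp\!\!\!\perp T\mid X$ and
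$$f(x)\propto w(x)=\prod_{j=1}^J\exp\{\phi_j(P_jx)-\|P_jx\|^2/2\},$$
$$\operatorname{logit}\pi(x)=\phi_0(P_0x),\qquad g(y\mid x)\propto\exp\{\phi_{J+1}(P_{J+1}x,y)\}.$$
Here $g$ is the conditional density of $Y$ on $[0,1]$. Each $\phi_j$ is an arbitrary $C^2$ function on $E_j$, or on $E_{J+1}\times[0,1]$ for the last one, that vanishes at infinity together with its first two derivatives. With the $C^2$ norm, the parameters $\vartheta=(\phi_0,\dots,\phi_{J+1})$ form a separable Banach space $\Theta$.

Suitable choices of the $E_j$ give Markov random fields in arbitrary linear coordinates, independent component models and projection pursuit densities, all with Gaussian-type tails. The estimator in Section 5 does not need to know the $E_j$.

A *cut* is a set $I\subset\{0,\dots,J+1\}$ that contains $0$ but not $J+1$. Write $E_I=\sum_{j\in I}E_j$.

**Theorem 4.** *Fix any interaction model.*

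*(i) Outside a meagre subset of $\Theta$, every balancing subspace is separating.*

*(ii) On an open dense subset of $\Theta$,*
$$\min\{\dim B:B\text{ is balancing}\}=r=\min_{\text{cuts }I}\dim(E_I\cap E_{I^c}).$$

Faithfulness theorems for graphs, such as that of Meek (1995), exclude finitely many conditioning sets one at a time. Here the candidates form a continuum, and a perturbation that spoils one balancing subspace might merely move it. We therefore construct perturbations that impose more equations than a subspace has degrees of freedom.

*Proof.* Call $B$ *structural* if $B^\perp=A\oplus C$ with $A\perp E_{I^c}$ and $C\perp E_I$ for some cut $I$. Each $E_j$ is then orthogonal to $A$ or to $C$. By Theorem 1, $B$ is separating for every $\vartheta$. The smallest dimension of a structural subspace is $r_0=\min_I\dim(E_I\cap E_{I^c})$. We show that generically no other subspace is balancing.

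*Step 1: necessary equations.* Let $q=p^2$, which exceeds the dimension of every Grassmannian of $\mathbb R^p$. Let $h_1,\dots,h_q$ be orthonormal polynomials on $[0,1]$ with integral zero. Put
$$\nu_i(x)=\int h_i(y)g(y\mid x)\,dy,\qquad\langle u\rangle=\int_{B^\perp}u(x)w(x)\,dx,$$
$$F_i(B,\vartheta)=\langle\pi\nu_i\rangle\langle1\rangle-\langle\pi\rangle\langle\nu_i\rangle.$$
Since $w$ has a Gaussian envelope, $F_i$ is continuous. For the same reason, $\operatorname{cov}\{T,h_i(Y)\mid P_BX=b\}$ has a continuous version, whose value at $b=0$ is $F_i/\langle1\rangle^2$. Thus, if $B$ is balancing, $(B,\vartheta)$ lies in the closed set
$$\mathcal Z=\{(B,\vartheta):F_1=\dots=F_q=0\}.$$
Fix $(B_0,\vartheta_0)\in\mathcal Z$ with $B_0$ not structural.

*Step 2: choice of frequencies.* Let $N=B_0^\perp$, $L_j=P_NE_j$ and $L_I=\sum_{j\in I}L_j$. Call an index set $I$ *detached* if $L_I\cap L_{I^c}=\{0\}$. No cut is detached, since otherwise $A=N\cap L_{I^c}^\perp$ and $C=N\cap L_I^\perp$ would make $B_0$ structural.

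The full index set is detached. Let $S$ be a minimal detached set containing $0$. Then $J+1\in S$. Moreover, $S$ has no partition into nonempty sets $S_1,S_2$ with $L_{S_1}\cap L_{S_2}=\{0\}$, because the part containing $0$ would be detached.

Consider the space of relations
$$\mathcal R=\Big\{(\eta_j)_{j\in S}:\eta_j\in L_j,\ \sum_j\eta_j=0\Big\}.$$
Suppose that $s\in\mathbb R^S$ satisfies $\sum_js_j\eta_j=0$ throughout $\mathcal R$. Then there is a well-defined linear operator on $L_S$ that acts on each $L_j$ as multiplication by $s_j$. Distinct eigenspaces are linearly independent, so the preceding paragraph forces $s$ to be constant.

It follows that each array $(s_{ij})\in\{-1,0,1\}^{q\times S}$ with a nonconstant row defines a nonzero linear map $(\eta^1,\dots,\eta^q)\mapsto\sum_{i,j}s_{ij}\eta_j^i$ on $\mathcal R^q$. Avoiding finitely many kernels, we choose $\eta^1,\dots,\eta^q\in\mathcal R$ such that, for all these arrays,
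$$\sum_{i,j}s_{ij}\eta_j^i\ne0.\tag{4}$$
Choose $\xi_j^i\in E_j$ with $P_N\xi_j^i=\eta_j^i$.

*Step 3: perturbation.* Let $\kappa\ge0$ be smooth and compactly supported, with $\kappa(0)=1$. For $\lambda>0$, put $u_{ij}(x)=\kappa(P_jx)\cos(\lambda x'\xi_j^i)$. Given $\vartheta$ and $\theta\in\mathbb R^q$, replace $w$, $\pi$ and $g$ by
$$w\prod_{j\in S\setminus\{0,J+1\}}\Big(1+\sum_i\theta_iu_{ij}\Big),\qquad\pi+\sum_i\theta_iu_{i0},\qquad g+\sum_i\theta_iu_{i,J+1}h_i(y).$$
For fixed $\lambda$ and small $\theta$, these correspond to a parameter $\vartheta_\theta\in\Theta$, and $\vartheta_\theta\to\vartheta$ as $\theta\to0$. The function $\nu_i$ becomes $\nu_i+\theta_iu_{i,J+1}$.

Hence $F_i(B,\vartheta_\theta)$ is a polynomial $\Psi_i(\theta;B,\vartheta)$ of degree at most $2|S|$. Its coefficients are continuous in $(B,\vartheta)$ and locally Lipschitz in $B$. To see the latter, write $B^\perp$ as a smoothly varying rotation of a fixed subspace and differentiate under the integrals.

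Now let $\lambda\to\infty$ at $(B_0,\vartheta_0)$, and expand the cosines into exponentials. In each of the four brackets, the coefficient of a nonconstant monomial is a finite sum of Fourier transforms of fixed integrable functions on $N$. These are evaluated at frequencies $\lambda\sum s_{ij}\eta_j^i$, where the array is nonzero and has at most one nonzero entry in each column.

By (4) and the Riemann–Lebesgue lemma, such a term vanishes in the limit unless one row is identically $1$ or identically $-1$. In that case the frequency is zero. Such a row uses both column $0$ and column $J+1$. It therefore occurs only in $\langle\pi\nu_i\rangle$, where it must be row $i$. Since $F_i(B_0,\vartheta_0)=0$, we obtain, coefficient by coefficient,
$$\Psi_i(\theta;B_0,\vartheta_0)\to c_0\theta_i^{|S|},\qquad c_0=2^{1-|S|}\Big\langle\prod_{j\in S}\kappa(P_jx)\Big\rangle\langle1\rangle>0.$$

We can thus fix $\lambda$, a compact coordinate ball $\mathcal V$ around $B_0$, and an open neighborhood $\mathcal U$ of $\vartheta_0$, such that
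$$|\Psi_i(\theta;B,\vartheta)-c_0\theta_i^{|S|}|<c_0$$
for all $i$, all $(B,\vartheta)\in\mathcal V\times\mathcal U$, and all complex $\theta$ with $\max_i|\theta_i|\le1$. The system $\Psi=0$ has no solution on the boundary of this polydisc. Its solutions inside form a compact analytic subset of an open set in $\mathbb C^q$, and any such set is finite (Chirka, 1989).

*Step 4: counting dimensions.* Consider all systems of $q$ real polynomials of degree at most $2|S|$ that have finitely many zeros in $(-1,1)^q$. The pairs consisting of a coefficient vector and one of its zeros form a semialgebraic set with finite fibers. By $C^1$ cell decomposition (van den Dries, 1998, Chapter 7), this set is a finite union of graphs of $C^1$ maps defined on submanifolds of the coefficient space. It is therefore covered by countably many graphs of Lipschitz maps.

Fix $\vartheta\in\mathcal U$. It follows that
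$$\{\theta\in(-1,1)^q:\Psi(\theta;B,\vartheta)=0\text{ for some }B\in\mathcal V\}$$
is covered by countably many Lipschitz images of subsets of $\mathcal V$. As $\dim\mathcal V<q$, it has Lebesgue measure zero. Hence there are arbitrarily small $\theta$ for which $\vartheta_\theta$ lies outside
$$\mathcal K=\{\tilde\vartheta:(B,\tilde\vartheta)\in\mathcal Z\text{ for some }B\in\mathcal V\}.$$
The set $\mathcal K$ is closed because $\mathcal V$ is compact. Thus $\mathcal K\cap\mathcal U$ is nowhere dense.

By separability, countably many of the neighborhoods $\mathcal V\times\mathcal U$ cover all pairs in $\mathcal Z$ whose subspace is not structural. The projection of these pairs onto $\Theta$ is therefore meagre, which proves (i).

The subspaces of dimension less than $r_0$ form a compact set, and none is structural. The projection of the corresponding part of $\mathcal Z$ is closed and meagre, so its complement is open and dense by Baire's theorem. On the complement, $r_0\le\min\{\dim B:B\text{ is balancing}\}\le r\le r_0$. This proves (ii). ∎

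When $J=1$, the covariates have no structure, and the minimum is $\min(\dim E_0,\dim E_2)$. Generically, then, a reduction below both central subspaces has to come from structure in the covariates. The space $\mathcal H$ records that structure.

## 4 Asymptotic study

Fix the number of matches $m$, and call the subjects with $D_i=1$ donors. For a projection $P$, let $J_m(i)$ contain the $m$ donors nearest to subject $i$ in the distance $\|P(X_i-X_j)\|$. Define
$$\hat\mu(P)=\frac1n\sum_{i=1}^n\Big\{D_iY_i+\frac{1-D_i}{m}\sum_{j\in J_m(i)}Y_j\Big\}.$$
We set it to zero if there are fewer than $m$ donors. If $P=0$, we use the donor mean instead.

In this section, $Z\in\mathbb R^r$ denotes the coordinates of $P_*X$ in an orthonormal basis, $\mu(z)=E(Y\mid Z=z)$, and $c$ is a constant that may change from line to line.

**Assumption 2.**

(a) $e(Z)\ge\tau>0$, $E(Y^2\mid Z)$ is bounded, and $Z$ has moments of all orders.

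(b) $\mu$ has bounded first and second derivatives. The density $f_t$ of $Z$ given $T=t$ is differentiable, with $\|\nabla\log f_t(z)\|\le c(1+\|z\|)$.

(c) $(X,D,DY)$ has a density $\ell$ with respect to the product of Lebesgue measure on $\mathbb R^p$ and a $\sigma$-finite measure. The function $\sqrt\ell$ is continuously differentiable in $x$, and $\int\|x\|^2\|\nabla_x\sqrt\ell\|^2<\infty$.

Uniform overlap is required only in the $r$ matched directions. The next theorem gives, for an estimated subspace and unbounded covariates, the error bound that Luo and Zhu (2017) stated for a known subspace and compact support.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. Let $\hat P$ be an orthogonal projection, independent of the $n$ subjects being matched, with $\|\hat P-P_*\|=O_P(n^{-1/2})$. Then*
$$\hat\mu(\hat P)-E(Y)=O_P(n^{-2/\bar r}),\qquad\bar r=\max(r,4).$$

*Proof.* With probability tending to one, $\hat P$ has rank $r$. If $r=0$, then $Y\perp\!\!\!\perp T$ and the result is immediate. Let $r\ge1$. We first treat $\hat\mu(P_*)$. The event that there are at most $m$ donors has exponentially small probability and does not affect the bounds below.

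Let $K_i$ be the number of times subject $i$ is used as a match. Following Stone (1977), cover $\mathbb R^r$ by finitely many cones with apex $Z_i$ and angular diameter less than $60^\circ$. Order the subjects in each cone by their distance from $Z_i$. A subject preceded by $m$ donors is closer to each of them than to $Z_i$, so it cannot use $i$ as a match. Given all the $Z_j$, the $D_j$ are independent with success probabilities at least $\tau$. Each cone's contribution to $K_i$ is thus dominated by a negative binomial variable, and $E(K_i^2)\le c$.

Write
$$\hat\mu(P_*)=M_n+\frac1n\sum_iD_i(1+K_i/m)\{Y_i-\mu(Z_i)\},$$
where $M_n$ is the matching estimator with each $Y_i$ replaced by $\mu(Z_i)$. Since $B_*$ is balancing, the second term has mean zero and variance $O(n^{-1})$. Deleting subject $i$, while keeping the divisor $n$, changes $M_n$ by at most $2\|\mu\|_\infty(1+K_i)/n$. The Efron–Stein inequality gives $\operatorname{var}(M_n)=O(n^{-1})$.

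For the bias, condition on $Z_1=z$, on all the $D_j$, and on all distances to $z$. A match at distance $\rho$ has a direction $v$ whose density on the unit sphere is proportional to $f_t(z+\rho v)$. Pair $v$ with $-v$ and use $|a-b|/(a+b)\le|\log a-\log b|/2$. For $\rho\le1$, this gives $\|E(v)\|\le c\rho(1+\|z\|)$. Taylor expansion, and boundedness of $\mu$ when $\rho>1$, yield
$$|E(M_n)-E(Y)|\le cE\{(1+\|Z_1\|)\min(\rho_m^2,1)\}+o(n^{-1}),$$
where $\rho_m$ is the distance from $Z_1$ to the $m$th nearest donor among the other subjects.

Partition $\mathbb R^r$ into unit cubes $\Delta$, and put $a_\Delta=P(Z\in\Delta)$. For $h\le1$, divide $\Delta$ into at most $ch^{-r}$ cubes of diameter at most $h$. A small cube of probability $u$ contributes at most
$$uP\{\operatorname{Bin}(n-1,\tau u)<m\}\le m/(n\tau)$$
to $P(Z_1\in\Delta,\rho_m>h)$. Therefore
$$E\{I(Z_1\in\Delta)\min(\rho_m^2,1)\}\le\int_0^12h\min\Big(a_\Delta,\frac c{nh^{\bar r}}\Big)dh\le c\,a_\Delta^{1/2}n^{-2/\bar r}.$$
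The moment condition gives $\sum_\Delta a_\Delta^{1/2}\sup_{z\in\Delta}(1+\|z\|)<\infty$. This proves the rate for $\hat\mu(P_*)$.

We pass to $\hat P$ by contiguity, a device used for propensity score matching by Abadie and Imbens (2016). When $\hat P$ is near $P_*$, there is a rotation $O=e^\Omega$ with $\Omega$ skew-symmetric, $\|\Omega\|\le c\|\hat P-P_*\|$ and $O\hat PO'=P_*$. Since $\|\hat Px\|=\|P_*Ox\|$, the estimator $\hat\mu(\hat P)$ equals $\hat\mu(P_*)$ computed from $(OX_i,D_i,D_iY_i)$. Given $\hat P$, these data are independent with density $\ell(e^{-\Omega}x,\cdot)$.

With $x_s=e^{-s\Omega}x$,
$$\sqrt\ell(x_1,\cdot)-\sqrt\ell(x,\cdot)=-\int_0^1(\Omega x_s)'\nabla_x\sqrt\ell(x_s,\cdot)\,ds.$$
Rotations act continuously on $L^2$, so Assumption 2(c) shows that this family is differentiable in quadratic mean at $\Omega=0$. For every deterministic sequence $\Omega_n=O(n^{-1/2})$, the law of the rotated sample is therefore contiguous to that of the original sample (van der Vaart, 1998, Theorem 7.2 and Example 6.5).

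For any $b_n\to\infty$, the event $|\hat\mu(P_*)-E(Y)|>b_nn^{-2/\bar r}$ thus has vanishing probability under every such sequence. Choosing a nearly worst sequence makes this uniform over $\|\Omega\|\le cn^{-1/2}$, for each fixed $c$. Conditioning on $\hat P$ completes the proof. ∎

## 5 Sample estimation and implementation

An arbitrarily small perturbation can destroy a zero block, so an exact algebraic algorithm cannot simply be applied to an estimate of $\mathcal H$. We instead express $B_*$ through null spaces of ordinary matrices.

Suppose that we have estimates $\hat P_T$, $\hat P_Y$ and $\hat H_1,\dots,\hat H_L$, where $H_1,\dots,H_L$ span $\mathcal H$ and $L\le p^2$. For a square matrix $M$, let $\Pi_\delta(M)$ project onto the span of its right singular vectors with singular values at most $\delta$. For a $p^2\times p^2$ matrix, let $\operatorname{tr}_2$ replace each $p\times p$ block by its trace. The procedure has four steps.

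**Step 1.** Draw $p\times p$ matrices $G_{kl}$, for $k\le p$ and $l\le L$, with independent standard normal entries. Compute
$$\hat K_k=\sum_l(\hat Q_Y\hat H_l\hat Q_T)\otimes G_{kl},\qquad\hat\Lambda=\sum_{k=1}^p\operatorname{tr}_2\Pi_\delta(\hat K_k).$$

**Step 2.** Set $\hat P_C=I-\Pi_\delta(\hat Q_T\hat\Lambda\hat Q_T)$.

**Step 3.** Set $\hat P_A=\Pi_\delta(\hat P_Y+\sum_l\hat H_l\hat P_C\hat H_l')$.

**Step 4.** Return $\hat P=\Pi_\delta(\hat P_A+\hat P_C)$ and $\hat r=\operatorname{rank}(\hat P)$.

With the usual cubic cost for a singular value decomposition, these steps take $O(p^7)$ operations.

**Theorem 6.** *Under Assumption 1, the following hold for almost every draw of the $G_{kl}$.*

*(i) With exact inputs and $\delta=0$, the procedure returns $P_*$.*

*(ii) If the inputs have errors $O_P(\epsilon_n)$, and $\delta=\delta_n\to0$ with $\epsilon_n/\delta_n\to0$, then $P(\hat r=r)\to1$ and $\|\hat P-P_*\|=O_P(\epsilon_n)$.*

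*Proof.* Let $\bar A=A_*\oplus\mathcal S_Y$, $\bar C=C_*\oplus\mathcal S_T$ and $z=z(\mathcal M)$. The matrix $K_k$ maps $\bar C\otimes\mathbb R^p$ into $\bar A^\perp\otimes\mathbb R^p$. Its kernel within the former space thus has dimension at least $p(z-p)$. By (1), this is the dimension of the whole kernel, so $\ker K_k\subseteq\bar C\otimes\mathbb R^p$.

Let $W$ be a fixed proper subspace of $\bar C$, of dimension $d$. By (3) and Theorem 2(ii), a zero block of $\mathcal M$ whose second member lies in $W$ has size at most $z-1$. Hence $z(\mathcal MP_W)\le z-1+p-d$. Applying (1) to $\mathcal MP_W$ gives, almost surely,
$$\dim\{\ker K_k\cap(W\otimes\mathbb R^p)\}=p\{z(\mathcal MP_W)-p\}-p(p-d)\le p(z-p-1).$$
Thus $\ker K_k\not\subseteq W\otimes\mathbb R^p$.

Let $W_k$ be the smallest subspace such that $W_k\otimes\mathbb R^p$ contains the first $k$ kernels, with $W_0=\{0\}$. Conditioning on the earlier draws shows that $W_k$ grows strictly until it equals $\bar C$. Hence $W_p=\bar C$.

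With $e_j$ the standard basis vectors,
$$a'\Lambda a=\sum_{k,j}\|\Pi_0(K_k)(a\otimes e_j)\|^2,$$
which vanishes exactly when $a\perp W_p$. So $\Lambda$ has column space $\bar C$, and Step 2 gives $P_{C_*}$. The null space in Step 3 is the largest $A$ for which $(A,C_*)$ is a split, namely $A_*$. Step 4 gives $(A_*+C_*)^\perp$. This proves (i).

For (ii), suppose that $\hat M-M=O_P(\epsilon_n)$ for a fixed matrix $M$. By Weyl's inequality, with probability tending to one, exactly $\dim\ker M$ singular values of $\hat M$ are at most $\delta_n$. These are $O_P(\epsilon_n)$. Unit vectors $v$ in the span of the corresponding singular vectors satisfy $\|Mv\|=O_P(\epsilon_n)$ uniformly, and so lie within $O_P(\epsilon_n)$ of $\ker M$. Therefore $\Pi_{\delta_n}(\hat M)-\Pi_0(M)=O_P(\epsilon_n)$. Applying this successively in the four steps proves (ii). ∎

The theorem needs no further identifiability condition, even when there is a continuum of minimum splits. Any SDR method with the required accuracy can supply $\hat P_T$ and $\hat P_Y$.

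We now give one construction of all the inputs that needs no linearity condition. It combines density-weighted derivatives (Powell et al., 1989), Fourier candidate matrices (Zhu and Zeng, 2006), and estimation of quadratic functionals (Bickel and Ritov, 1988).

Let $\iota=\sqrt{-1}$. For an observed variable $a$ with $|a|\le1$, put $f_a(x)=f(x)E(a\mid X=x)$ and $\chi_a(s)=E(ae^{\iota s'X})$.

**Assumption 3.** The density $f$ is bounded, and $0<\pi(x)<1$ for all $x$. For $a\in\{1,T\}\cup\{De^{\iota uY}:u\in\mathbb R\}$, the functions $f_a$ are continuously differentiable, and
$$\sup_a\int(1+\|s\|)^{2\gamma}|\chi_a(s)|^2ds<\infty,\qquad\gamma=2+p/4.$$

For $k\in\{1,2\}$, define
$$R=\int s^{\otimes k}\chi_a(\omega/2+s)\chi_b(\omega/2-s)\,ds,\qquad\Gamma=\operatorname{Re}E_{\omega,u}(R\bar R'),$$
where $(\omega,u)$ is standard normal in $\mathbb R^{p+1}$. The choices
$$(k,a,b)=(2,1,1),\qquad(1,T,1),\qquad(1,De^{\iota uY},D)$$
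give matrices $\Gamma_X$, $\Gamma_T$ and $\Gamma_Y$, respectively. We estimate them by replacing $R$ with
$$\hat R=\frac1{n(n-1)}\sum_{i\ne j}a_ib_j\,e^{\iota\omega'(X_i+X_j)/2}\int_{\|s\|\le s_n}s^{\otimes k}e^{\iota s'(X_i-X_j)}ds,\qquad s_n=n^{1/(p+4)}.$$

**Theorem 7.** *Under Assumptions 1 and 3, the column spaces of $\Gamma_X$, $\Gamma_T$ and $\Gamma_Y$ are $\operatorname{vec}(\mathcal H)$, $\mathcal S_T$ and $\mathcal S_Y$. In each case, $\hat\Gamma-\Gamma=O_P(n^{-1/2})$.*

*Proof.* Up to a nonzero constant, $R$ is the Fourier transform in $x$ of the $k$th derivative of $f_a(x+h)f_b(x-h)$ at $h=0$. In the three cases, this derivative is
$$2f^2\nabla^2\log f,\qquad f^2\nabla\pi,\qquad f_D^2\nabla E(e^{\iota uY}\mid X=x).$$
The last expression uses ignorability. These functions have uniformly bounded $L^1$ norms by Assumption 3, so $R$ is bounded.

For real $v$, we have $v'\Gamma v=E_{\omega,u}|v'R|^2$. By uniqueness of Fourier transforms, this vanishes exactly when $v$ is orthogonal to the displayed function at every $x$, for almost every $u$. In the first case, this says $v\perp\operatorname{vec}(\mathcal H)$. In the other two, it says that the conditional law of the response is invariant under translation along $v$. This identifies the column spaces.

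The mean of $\hat R$ is the integral defining $R$, restricted to $\|s\|\le s_n$. We have $1+\|s\|\le(1+\|\omega\|)(1+\|\omega/2\pm s\|)$, so the Cauchy–Schwarz inequality bounds the bias by
$$c(1+\|\omega\|)^{2\gamma}s_n^{2-2\gamma}=c(1+\|\omega\|)^{2\gamma}n^{-1/2}.$$

By Plancherel's identity and boundedness of $f$, a summand of $\hat R$ has second moment at most $cs_n^{p+2k}\le cn$. Its conditional mean given subject $i$ has second moment at most
$$c\int\|s\|^{2k}|\chi_b(\omega/2-s)|^2ds\le c(1+\|\omega\|)^4,$$
and the same bound holds given subject $j$. The variance formula for U-statistics now gives $E\|\hat R-R\|^2\le c(1+\|\omega\|)^{4\gamma}/n$. Integrating over $(\omega,u)$ and applying the Cauchy–Schwarz inequality proves the rate for $\hat\Gamma$. ∎

To assemble the estimator, divide the sample into two halves and take $\delta_n=n^{-1/4}$. On the first half, let the $\hat H_l$ be the reshaped columns of $\hat\Gamma_X$, set $\hat Q_T=\Pi_{\delta_n}(\hat\Gamma_T)$ and $\hat Q_Y=\Pi_{\delta_n}(\hat\Gamma_Y)$, and run Steps 1–4. Match on the second half.

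Do this for $t=0,1$ and take the difference. If Assumptions 1–3 hold for both outcomes, with confounding dimensions $r(0)$ and $r(1)$, then Theorems 5–7 give
$$\widehat{ACE}-ACE=O_P\big(n^{-2/\max\{r(0),\,r(1),\,4\}}\big).\tag{5}$$
The dimensions of the central subspaces do not appear in the exponent.

## 6 Examples

### 6.1 Case 1: Gaussian covariates

After standardization, $\mathcal H$ is spanned by the identity. For a given $A\perp\mathcal S_Y$, the largest admissible $C$ is $(\mathcal S_T+A)^\perp$. The resulting separating subspace has dimension $d_T-\dim(A\cap\mathcal S_T)$. Hence
$$A_*=\mathcal S_Y^\perp,\qquad C_*=\mathcal S_Y\cap\mathcal S_T^\perp,\qquad B_*=P_Y\mathcal S_T.$$
Thus $r$ is the number of nonzero canonical correlations between $P_TX$ and $P_YX$. The subspace $B_*$ is spanned by the corresponding canonical directions on the outcome side. This recovers the classical Gaussian answer.

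### 6.2 Case 2: Independent non-Gaussian components

Let $X$ be an invertible linear transformation of independent non-Gaussian variables with positive $C^2$ densities. This includes linear structural equation models with such errors.

In the coordinates of the independent variables, the Hessian is diagonal, and each diagonal entry is a nonconstant function of its own coordinate. Hence $\mathcal H$ consists of all diagonal matrices. A zero block has $A$ supported on some index set $I$ and $C$ supported on its complement.

Let $\beta_T,\beta_Y$ be bases of the central subspaces in these coordinates, and let $\beta[I]$ denote the rows of $\beta$ in $I$. Theorem 1 gives
$$r=\min_I\{\operatorname{rank}\beta_Y[I]+\operatorname{rank}\beta_T[I^c]\}=\max_{\Sigma\text{ diagonal}}\operatorname{rank}(\beta_Y'\Sigma\beta_T).$$
The second equality is the matroid intersection theorem (Edmonds, 1970) combined with the Cauchy–Binet formula. The right side is the generic rank of a cross-covariance matrix, the quantity studied in trek separation (Sullivant et al., 2010). Here it is attained as the dimension of an exact linear balancing score.

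In Cases 1 and 2, ordinary ranks suffice, but this fails in general. For $x=(u,v,w)\in\mathbb R^9$, let
$$\log f=-\|x\|^2/2+\det(u,v,\tanh w)/2+\text{constant},$$
with $\tanh$ applied componentwise. Let $\mathcal S_T$ and $\mathcal S_Y$ correspond to $(u,w)$ and $(v,w)$. The nonzero block of $\mathcal M$ ranges over the skew-symmetric $3\times3$ matrices. These have maximal rank two and noncommutative rank three (Derksen and Makam, 2018). Thus $r=6$, whereas the ordinary rank would give five.

### 6.3 Case 3: Failure of sequential SDR

Let $p=2d$ with $d\ge3$. Write $X=(U,V)$ with $U,V\in\mathbb R^d$, and let $\bar u=(u_2,\dots,u_d)$. Put $s(a)=\tanh(a)/2$, $k(\bar u)=\exp(-\|\bar u\|^2)$ and $\zeta(u)=s(u_1)+k(\bar u)$. With $\varphi_p$ the standard normal density, let
$$f(u,v)=\varphi_p(u,v)\{1+s(u_1)k(\bar v)\}\{1+s(v_1)k(\bar u)\},$$
$$\pi(X)=\tfrac12+\tfrac14\zeta(U),\qquad Y(t)=t+\zeta(V)+\varepsilon,$$
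where $\varepsilon$ is an independent standard normal error. Since $s$ is odd, $f$ integrates to one.

The gradients of $\zeta$ span $\mathbb R^d$, so $\mathcal S_T$ and $\mathcal S_Y$ correspond to $U$ and $V$. Let $\alpha=E(s^2)$ and $\kappa_j=E(k^j)$, both under standard normal arguments. Direct integration gives
$$E\{\zeta(U)\mid V=v\}=\alpha k(\bar v)+\frac{\kappa_1+\kappa_2s(v_1)}{1+\kappa_1s(v_1)}.$$
The fraction has a positive derivative in $v_1$, because $\kappa_2>\kappa_1^2$. The gradients of this function therefore span $\mathbb R^d$, and the central subspace of $T$ given $V$ is the whole space. By symmetry, so is that of $Y$ given $U$. Sequential SDR stops at dimension $p/2$ in either order.

However, $(T,\bar U)\perp\!\!\!\perp(Y,\bar V)\mid(U_1,V_1)$, which is a split of size $2d-2$. The mixed Hessians in $(u,v)$ span all matrices $e_1a'+be_1'$ with $a,b\perp e_1$. A split must therefore satisfy both of the following:

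- $A\perp e_1$ or $C\subseteq\operatorname{span}(e_1)$;
- $C\perp e_1$ or $A\subseteq\operatorname{span}(e_1)$.

Unless $A$ and $C$ are both orthogonal to $e_1$, its size is at most $d<2d-2$. Hence $r=2$, and $B_*$ corresponds to $(U_1,V_1)$. It takes one direction from each central subspace, so no procedure confined to one of them can find it.

The Gaussian formula also fails here. All canonical correlations between $U$ and $V$ are zero, yet $\operatorname{cov}(T,Y)=\alpha(\kappa_2-\kappa_1^2)/2>0$. Variable selection based on active sets fails as well: after almost every rotation of $X$, all $p$ coordinates are active for both responses.

The functions $s$ and $k$ have bounded derivatives of all orders, $f/\varphi_p$ is bounded above and away from zero, and $3/8<\pi<7/8$. Together with the Gaussian error, these facts give Assumptions 1–3. By (5), the proposed estimator is $\sqrt n$-consistent for every fixed $d$, with or without a rotation of $X$.

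## 7 Discussion

The equality between $r$ and the smallest balancing dimension is generic within each interaction model, and particular laws can violate it. For example, suppose that $T$ depends on $X_1$, that $Y$ depends on an independent $X_2$, and that $X_3$ is a nonlinear common effect of $X_1$ and $X_2$. The zero subspace is then balancing, but it need not be separating until $X_3$ is removed. It is thus sensible to run the procedure both on $X$ and on its projection onto $\mathcal S_T+\mathcal S_Y$. We do not claim that the better of these two answers is the minimum for every law.

The optimality in Theorem 2 compares separating subspaces of dimension $r$, for one potential outcome at a time. The larger subspace $\mathcal S_Y$ can have a smaller variance bound. The further reduction is most useful when $d_Y>4\ge r$, where it restores the $\sqrt n$ guarantee for matching.

Our asymptotic results are for a fixed law and fixed $p$, and the smoothness in Assumption 3 grows with $p$. Although the algorithm has polynomial cost, we have not proved a polynomial bound on the required sample size. Such a bound, a theory of approximate splits, and an extension to discrete covariates remain open.

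## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84, 781–807.

Acid, S. and de Campos, L. M. (1996). An algorithm for finding minimum d-separating sets in belief networks. *Proceedings of UAI*.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Choi, C. F., Tang, Y. and Li, B. (2026). Sufficient causal inference. arXiv:2610.39422.

Cook, R. D. (1998). *Regression Graphics*. Wiley.

de Luna, X., Waernbaum, I. and Richardson, T. S. (2011). Covariate selection for the nonparametric estimation of an average treatment effect. *Biometrika* 98.

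Derksen, H. and Makam, V. (2018). On non-commutative rank and tensor rank. *Linear and Multilinear Algebra* 66. arXiv:1606.06701.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.

Fortin, M. and Reutenauer, C. (2004). Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Séminaire Lotharingien de Combinatoire* 52.

Franks, C., Soma, T. and Goemans, M. X. (2023). Shrunk subspaces via operator Sinkhorn iteration. *Proceedings of SODA*.

Garg, A., Gurvits, L., Oliveira, R. and Wigderson, A. (2020). Operator scaling: theory and applications. *Foundations of Computational Mathematics* 20.

Huang, M.-Y. and Chan, K. C. G. (2017). Joint sufficient dimension reduction and estimation of conditional and average treatment effects. *Biometrika* 104.

Ivanyos, G., Qiao, Y. and Subrahmanyam, K. V. (2017). Non-commutative Edmonds' problem and matrix semi-invariants. *Computational Complexity* 26.

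Ivanyos, G., Qiao, Y. and Subrahmanyam, K. V. (2018). Constructive non-commutative rank computation is in deterministic polynomial time. *Computational Complexity* 27.

Luo, W. (2022). On efficient dimension reduction with respect to the interaction between two response variables. *Journal of the Royal Statistical Society B* 84.

Luo, W., Qin, F. and Zhu, L. (2024). An exhaustive selection of sufficient adjustment sets for causal inference. arXiv:2408.09415.

Luo, W. and Zhu, Y. (2017). Matching using sufficient dimension reduction for causal inference. arXiv:1702.00444.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of UAI*.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

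Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21.

Smucler, E., Sapienza, F. and Rotnitzky, A. (2022). Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika* 109. arXiv:2004.10521.

Spantini, A., Bigoni, D. and Marzouk, Y. (2018). Inference via low-dimensional couplings. *Journal of Machine Learning Research* 19.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van Putten, C. and van Schuppen, J. H. (1983). The weak and strong Gaussian probabilistic realization problem. *Journal of Multivariate Analysis* 13.

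Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *Journal of the American Statistical Association* 101.
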